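# A Square-Root Law for Voting on Social Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In Conitzer's independent conversations model, each edge of a social network carries an independent noisy signal of the correct alternative, and each voter reports only the majority of the signals on her edges. How much of the evidence survives in the votes, and which rule recovers it? We study the weak-signal regime, in which no single voter is appreciably better than a coin but the conversations together are informative. Suppose all conversations are equally reliable. Then weighting each vote by essentially the square root of the voter's degree is, to first order, at least as good as directly observing a fraction $4/(\pi+2)\approx0.778$ of the conversations. If the average degree tends to infinity, no rule does better, whatever the shape of the network.

We then allow unequal reliabilities, with the average signal strength comparable to the largest. In the same regime, and again for growing average degree, the maximum likelihood rule is matched to first order by a weighted majority whose weights solve one linear system. These weights can be negative. Finally, we show that jointly estimating the winner and the conversations can be no better than a coin toss, and that the constant $4/(\pi+2)$ fails for stronger signals.

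## Introduction

When an election is meant to identify a correct alternative, the votes are summaries of evidence. A voter who has heard a hundred arguments passes on one bit, and voters who have talked to each other pass on partly the same evidence.

Conitzer (2013) proposed a model with both features. An independent conversation takes place on each edge of a social network, and each voter follows the majority of her conversations. He showed that the likelihood of a vote profile is #P-hard to compute. His examples show that the maximum likelihood winner can depend delicately on the network.

We ask what this rule achieves. How often is it right, compared with an observer who hears every conversation? Which features of the network does it need?

For weak, equally reliable signals and large average degree, the answer is universal. The votes are worth a fraction
$$\kappa=\frac{4}{\pi+2}$$
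of the conversations, and an organizer who knows only the degrees can extract all of it. No regularity, expansion or girth is assumed. Networks of bounded average degree retain strictly more. With unequal reliabilities, the rest of the network does matter, and we determine how.

The main difficulty is to show that no nonlinear function of the votes does better, given that the likelihood is intractable. We do this by constructing an explicit function of the conversations that has mean zero given *any* vote profile. It accounts for almost everything that the weighted majority misses.

## Background

### The Independent Conversations Model

The network is a simple graph $(V,E)$ with $n$ voters and $m$ edges. All degrees $d_v$ are odd. The largest is $\Delta$, and the average is $\bar d=2m/n$. The correct alternative is $c\in\{-1,1\}$. Independently, each edge has an outcome $x_e$, equal to $c$ with probability $p_e\in[1/2,1)$ and to $-c$ otherwise. We observe only the profile $A=(A_v)_{v\in V}$, where
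$$A_v=\operatorname{sgn}Y_v,\qquad Y_v=\sum_{e\ni v}x_e .$$
The model is *unweighted* if all $p_e$ are equal.

Write $\frac12\log\frac{p_e}{1-p_e}=\tau b_e$, where $\tau>0$ and $\max_e b_e=1$, and let $T=\sum_e b_ex_e$. Let $P_0$ be uniform on edge profiles, and let $P_t$ have density proportional to $e^{tT}$ with respect to $P_0$. The edge profile then has law $P_{c\tau}$. Under $P_t$, the edges are independent with means $\tanh(tb_e)$.

The *accuracy* of a rule is its probability of electing $c$, averaged over the two values of $c$. The maximum likelihood rule maximizes accuracy. We write the accuracy as $\Phi(z)$, where $\Phi$ is the standard normal distribution function. When $z\to\infty$, the error probability is $\exp(-(1+o(1))z^2/2)$. So estimates of $z$ cover both constant error probabilities and error exponents.

**Definition 1 (Weak signals).** *A sequence of instances has* weak signals *if*
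$$\tau^2\Delta\to0,\qquad \liminf\tau^2m>0,\qquad \liminf\frac1m\sum_e b_e>0 .$$

The first condition says that every voter's advantage over a coin vanishes. The second says that the conversations together are informative. The third is automatic in the unweighted model.

In the unweighted model with weak signals, the majority of $\ell=\Theta(m)$ directly observed conversations has $z=(1+o(1))\tau\sqrt\ell$, by the central limit theorem and Cramér's moderate deviation theorem. We therefore call $z^2/(\tau^2m)$ the *efficiency* of a rule.

### Review: Earlier Work

For independent voters, the optimal rule is a weighted majority (Nitzan and Paroush 1982; Shapley and Grofman 1984), and Berend and Kontorovich (2013) bound its error. Square-root weights for representatives of disjoint groups go back to Penrose (1946). In our setting the groups of signals overlap, and nothing forces the optimal rule to be linear.

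Conitzer (2012) gave a different model in which the optimal rule ignores the network. Procaccia, Shah, and Sodomka (2015) extended the conversations approach to rankings and found rules that recover the truth with high probability without knowing the network. Mossel, Neeman, and Tamuz (2014) study when majority dynamics aggregates information, and Doucette et al. (2019) study inference under homophily. Our concern is the sharp accuracy of the best rule.

In signal processing, keeping only the signs of independent weak Gaussian measurements costs the classical factor $2/\pi$ (see Van Vleck and Middleton 1966). For correlated measurements the likelihood is an orthant probability, and Stein, Barbé, and Nossek (2016) use moment-based lower bounds on the Fisher information instead. The lower bound in Corollary 1(a) is of that kind. We know of no earlier matching upper bound for the conversations model.

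### Review: Three Inequalities

Let $\mathrm{KL}(Q)$ be the relative entropy of $Q$ with respect to $P_0$.

**(I1)** For real $\lambda_e$, we have $|\mathbb E_Q\sum_e\lambda_ex_e|\le(2\,\mathrm{KL}(Q)\sum_e\lambda_e^2)^{1/2}$. This follows from the variational formula for entropy and $\cosh y\le e^{y^2/2}$.

**(I2)** Let $i$ be a random index, and let $g_i$ satisfy $|g_i|\le1$ and depend only on the edges in $E_i$. If $\Pr(e\in E_i)\le q$ for every $e$, then the average over $i$ of $|\mathbb E_Qg_i-\mathbb E_0g_i|$ is at most $\sqrt{2q\,\mathrm{KL}(Q)}$. This combines Pinsker's inequality with the relative entropy form of Shearer's lemma (see Gavinsky et al. 2015).

**(I3)** If $g_v\ge0$ depends only on the edges at $v$, then $\mathbb E_0\prod_vg_v\le\prod_v(\mathbb E_0g_v^2)^{1/2}$ (Finner 1992).

We write $D_eg$ for half the change in $g$ when $x_e$ goes from $-1$ to $1$. The letter $C$ denotes constants that do not vary along the sequence.

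## A Weighted Majority That Takes the Network into Account

### The Square-Root Rule

Let $a_v=\binom{d_v-1}{(d_v-1)/2}2^{1-d_v}$. This is the probability under $P_0$ that a given conversation is decisive for $v$. Raising the degree from $d$ to $d+2$ multiplies $d_va_v^2$ by $d(d+2)/(d+1)^2$. By Wallis's formula, $d_va_v^2$ therefore decreases from $1$ to $2/\pi$. In particular, $\sqrt{d_v}\le1/a_v<\sqrt{\pi d_v/2}$.

**Definition 2 (Square-root rule).** *Let $(u_v)_{v\in V}$ solve*
$$\frac\pi2\,u_v+\frac1{d_v}\sum_{w\sim v}u_w=\frac1{d_v}\sum_{e\ni v}b_e\qquad(v\in V).$$
*The rule elects the sign of $S=\sum_v u_vA_v/a_v$, breaking ties by a fair coin.*

Let $W$ be the transition matrix of the random walk on the network, and let $\bar b$ be the right-hand side above. The unique solution is $u=\frac2\pi\sum_{j\ge0}(-\frac2\pi W)^j\bar b$, so $|u_v|\le2/(\pi-2)$. This resembles Bonacich's (1987) centrality with a negative parameter. A voter is discounted when her neighbors already carry weight.

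**Example 1.** In the unweighted model, $u_v=2/(\pi+2)$ for all $v$. The rule is then weighted majority with weights $1/a_v$. It uses neither $p$ nor anything about the network beyond the degrees.

**Example 2.** Take a clique of $k$ experts, with $k$ odd, and $k$ outsiders who each talk to all the experts and to nobody else. Let $b_e=1$ between experts and $b_e=\beta\in(0,1]$ on the other edges. As $k\to\infty$, the equations become
$$\tfrac\pi2u_{\rm out}+u_{\rm exp}=\beta,\qquad(\pi+1)u_{\rm exp}+u_{\rm out}=1+\beta .$$
They give $u_{\rm out}=\frac{2(\pi\beta-1)}{(\pi+2)(\pi-1)}$. Every outsider is more likely right than wrong, yet her weight is negative when $\beta<1/\pi$. Her vote is then most useful as evidence about the noise that the experts have heard.

Put $r=\pi/2-1$, and put $\rho_e=b_e-u_v-u_w$ for $e=vw$. Definition 2 is equivalent to
$$\sum_{e\ni v}\rho_e=r\,d_vu_v\qquad(v\in V).\tag{1}$$
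Define
$$J=\sum_{e=vw}b_e(u_v+u_w),\qquad K=\sum_eb_e^2-J=\sum_eb_e\rho_e,\qquad\sigma^2=\mathbb E_0S^2 .$$
We will see that $J$ measures the evidence retained and $K$ the evidence lost. In the unweighted model, $J=\kappa m$.

**Lemma 1.** *We have $K=\sum_e\rho_e^2+r\sum_vd_vu_v^2$ and $J\ge\kappa(\sum_eb_e)^2/m$. Moreover,*
$$\mathbb E_0[TS]=J,\qquad\sigma^2=J-\sum_v\Big(\frac{\pi d_v}2-a_v^{-2}\Big)u_v^2\le J .$$

*Proof.* Multiplying (1) by $u_v$ and summing gives $\sum_{e=vw}\rho_e(u_v+u_w)=r\sum_vd_vu_v^2$. This yields the formula for $K$, and also
$$J=\sum_{e=vw}(u_v+u_w)^2+r\sum_vd_vu_v^2 .$$
Equation (1) is the first-order condition for minimizing the convex function $\sum_{e=vw}(b_e-u_v-u_w)^2+r\sum_vd_vu_v^2$, whose minimum is thus $K$. Comparing with the constant vector $2\sum_eb_e/((\pi+2)m)$ gives the bound on $J$.

For $e\ni v$ we have $\mathbb E_0[A_vx_e]=a_v$. So $A_v/a_v=Y_v+Z_v$, where $Z_v$ is a combination of multilinear monomials of degree at least three in the edges at $v$, and $\mathbb E_0Z_v^2=a_v^{-2}-d_v$. Two voters share at most one edge, so the $Z_v$ are orthogonal to each other, as well as to all linear functions. Both identities now follow from
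$$S=\sum_{e=vw}(u_v+u_w)x_e+\sum_vu_vZ_v.\qquad\square$$

With weak signals, $J=\Theta(m)$. Also $\sigma^2=\Theta(m)$, because $J^2\le m\sigma^2$ by Cauchy–Schwarz. If $\bar d\to\infty$, then voters of degree at most any fixed $L$ account for at most $Ln=o(m)$ edge endpoints. In that case $\sigma^2=J-o(m)$.

### What the Rule Achieves

We first show that $T$ and $S$ have approximately Gaussian exponential moments. The proof uses the discrete integration by parts of Nourdin, Peccati, and Reinert (2010).

**Lemma 2.** *Assume weak signals, and let $U=\alpha T+\gamma S$ with $\alpha,\gamma=O(\tau)$. Then*
$$\log\mathbb E_0e^U=\tfrac12\mathbb E_0U^2+o(\tau^2m).$$

*Proof.* Fix $\delta\in(0,1)$. Obtain $\tilde U$ from $U$ by replacing each $A_v$ with $Y_v/(\delta\sqrt{d_v})$, clipped to $[-1,1]$. Write $U-\tilde U=N=\sum_vN_v$. Below, $C$ does not depend on $\delta$.

Each $N_v$ has mean zero under $P_0$, depends only on the edges at $v$, and satisfies $|N_v|\le C\tau\sqrt{d_v}=o(1)$. It vanishes unless $|Y_v|<\delta\sqrt{d_v}$. This event has probability at most $2\delta$, since $Y_v$ is odd and takes each value with probability at most $d_v^{-1/2}$. Hence $\mathbb E_0N_v^2\le C\delta\tau^2d_v$. Each monomial occurs in at most two of the $N_v$. Using this and (I3), for every fixed $\lambda$ we eventually have
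$$\mathbb E_0N^2\le C\delta\tau^2m,\qquad\log\mathbb E_0e^{\lambda N}\le C\lambda^2\delta\tau^2m.\tag{2}$$

Now consider $\tilde U$. It has mean zero. The derivative $D_e\tilde U$ is bounded by $C\tau/\delta$ and depends only on edges that touch $e$. Let $\mathcal N_q$ be the noise operator, which multiplies monomials of degree $j$ by $q^j$, and put
$$\Omega_e=\int_0^1\mathcal N_qD_e\tilde U\,dq .$$
Since $\mathcal N_q$ is an averaging operator, $\Omega_e$ has the same two properties, and it does not depend on $x_e$. Checking on monomials gives $\tilde U=\sum_ex_e\Omega_e$. Consequently $\Gamma=\sum_e\Omega_eD_e\tilde U$ satisfies $\mathbb E_0\Gamma=\mathbb E_0\tilde U^2$.

For $0\le s\le2$, let $\Lambda(s)=\log\mathbb E_0e^{s\tilde U}$, and let $Q_s$ have density proportional to $e^{s\tilde U}$. Under $Q_s$, the mean of $x_e$ given the other edges is $\tanh(sD_e\tilde U)$. Therefore
$$\Lambda'(s)=\sum_e\mathbb E_{Q_s}\big[\Omega_e\tanh(sD_e\tilde U)\big]=s\,\mathbb E_{Q_s}\Gamma+O_\delta(\tau^4m).$$
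As $\Lambda\ge0$, we get $\mathrm{KL}(Q_s)=s\Lambda'(s)-\Lambda(s)=O_\delta(\tau^2m)$. Apply (I2) with a uniformly random edge as the index and $q=2\Delta/m$. This gives
$$|\mathbb E_{Q_s}\Gamma-\mathbb E_0\Gamma|=O_\delta\big(\tau^2m\cdot\tau\sqrt\Delta\big)=o(\tau^2m).$$
Integrating, $\Lambda(s)=\frac{s^2}2\mathbb E_0\tilde U^2+o(\tau^2m)$.

Finally, let $\epsilon=\sqrt\delta$. Hölder's inequality gives
$$(1+\epsilon)\Lambda\big(\tfrac1{1+\epsilon}\big)-\epsilon\log\mathbb E_0e^{-N/\epsilon}\ \le\ \log\mathbb E_0e^U\ \le\ \frac{\Lambda(1+\epsilon)+\epsilon\log\mathbb E_0e^{(1+\epsilon)N/\epsilon}}{1+\epsilon}.$$
By (2), both sides are eventually within $C\sqrt\delta\,\tau^2m$ of $\frac12\mathbb E_0U^2$. Since $\delta$ was arbitrary, the lemma follows. $\square$

Suppose in addition that $\tau^2m$ is bounded. Let $|t|\le\tau$, and let $X$ be a linear combination of $T/\sqrt m$ and $S/\sqrt m$ with bounded coefficients. Applying Lemma 2 to $tT+X$ and to $tT$ gives
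$$\log\mathbb E_te^X=t\,\mathbb E_0[TX]+\tfrac12\mathbb E_0X^2+o(1).\tag{3}$$
So under $P_t$, the variable $X$ is asymptotically normal with mean $t\,\mathbb E_0[TX]$ and variance $\mathbb E_0X^2$, and its first two moments converge accordingly. This holds along every sequence of values of $t$, hence uniformly in $t$.

**Theorem 1.** *With weak signals, the square-root rule has*
$$z\ge(1-o(1))\,\tau J/\sigma\ge(1-o(1))\,\tau\sqrt J .$$

*Proof.* By symmetry, take $c=1$. Passing to subsequences, we may assume that $\tau^2m$ is bounded or tends to infinity. In the first case, (3) shows that the accuracy is $\Phi(\tau J/\sigma)+o(1)$. In the second, put $\lambda=\tau J/\sigma^2=O(\tau)$. Lemma 2 gives
$$P_\tau(S\le0)\le\frac{\mathbb E_0e^{\tau T-\lambda S}}{\mathbb E_0e^{\tau T}}=\exp\Big(-\frac{\tau^2J^2}{2\sigma^2}+o(\tau^2m)\Big).\qquad\square$$

### No Rule Does Better When the Average Degree Is Large

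The next lemma is the heart of the paper. It bounds from below the uncertainty about $T$ that remains after all the votes are known.

**Lemma 3.** *Assume weak signals and $\bar d\to\infty$. Let $|t|\le\tau$, let $B$ be an event determined by the votes with $P_0(B)\ge1/2$, and let $Q=P_t(\,\cdot\mid B)$. Then, uniformly in $t$ and $B$,*
$$\mathbb E_Q\operatorname{Var}_t(T\mid A)\ge K-o(m).$$

*Proof.* Fix $\epsilon>0$, and let $\xi,\xi'$ be independent standard normal variables.

*Step 1: two auxiliary functions.* Consider the Stein kernel of the half-normal distribution (cf. Stein 1986),
$$\psi_0(y)=1-\sqrt{2/\pi}\;\frac{1-\Phi(|y|)}{\Phi'(|y|)} .$$
It is even, bounded and Lipschitz, with $\psi_0(0)=0$. For $y>0$ it satisfies $y\psi_0-\psi_0'=y-\sqrt{2/\pi}$.

Multiplying this equation by $y$ and integrating by parts against the half-normal density gives $\mathbb E\psi_0(\xi)=1-2/\pi$. Differentiating it gives $\psi_0+y\psi_0'-\psi_0''=1$. Multiplying that by $\psi_0$ and integrating by parts gives $\mathbb E[\psi_0(\xi)^2+\psi_0'(\xi)^2]=\mathbb E\psi_0(\xi)$. So the function $\psi_0/(1-2/\pi)$ has mean $1$, and its variance plus its mean squared derivative equals $(1-2/\pi)^{-1}-1=1/r$.

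Because $\psi_0$ is Lipschitz and vanishes at $0$, we can truncate, smooth and renormalize it. We obtain a smooth $\psi$ with compact support in $\mathbb R\setminus\{0\}$ such that
$$\mathbb E\psi(\xi)=1,\qquad\operatorname{Var}\psi(\xi)+\mathbb E\psi'(\xi)^2\le1/r+\epsilon .$$
Let $\chi$ also be smooth with compact support in $\mathbb R\setminus\{0\}$, with $\mathbb E\chi(\xi)=1$. For $e=vw$, with $y$ belonging to $v$ and $y'$ to $w$, define
$$\Psi_e(y,y')=\rho_e\,\chi(y)\chi(y')+ru_v\,(\psi-\chi)(y)\,\chi(y')+ru_w\,\chi(y)\,(\psi-\chi)(y').$$
Then $\mathbb E\Psi_e(\xi,\xi')=\rho_e$. By (1), $\chi$ cancels when we average over the edges at a voter:
$$\frac1{d_v}\sum_{e\ni v}\mathbb E\,\Psi_e(y,\xi')=ru_v\chi(y)+ru_v(\psi-\chi)(y)=ru_v\psi(y).\tag{4}$$
As $\chi(\xi)\to1$ in $L^2$, the variable $\Psi_e(\xi,\xi')$ tends in $L^2$ to $\rho_e+ru_v(\psi(\xi)-1)+ru_w(\psi(\xi')-1)$. The convergence is uniform in $e$, since the coefficients are bounded. So we can fix $\chi$ such that
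$$\sum_e\mathbb E\Psi_e(\xi,\xi')^2\le\sum_e\rho_e^2+r^2\operatorname{Var}\psi(\xi)\sum_vd_vu_v^2+\epsilon m.\tag{5}$$
From now on, constants may depend on $\psi$ and $\chi$.

*Step 2: a statistic that the votes cannot predict.* Choose $\eta>0$ such that $\psi$ and $\chi$ vanish on $[-\eta,\eta]$. For $e=vw$, let
$$H_e=\Psi_e\Big(\frac{Y_v-x_e}{\sqrt{d_v}},\frac{Y_w-x_e}{\sqrt{d_w}}\Big)$$
if $d_v,d_w\ge4/\eta^2$, and let $H_e=0$ otherwise. Note that $H_e$ does not depend on $x_e$. If $H_e\ne0$, then the even numbers $Y_v-x_e$ and $Y_w-x_e$ have absolute value at least $4$. Changing $x_e$ and any one other edge then leaves $A_v$ and $A_w$ unchanged.

Put $\theta_e=\tanh(tb_e)$, $\nu_e=1-\theta_e^2$, and
$$G=\sum_e(x_e-\theta_e)H_e .$$
For any function $g$ of the votes, $g(A)H_e$ does not depend on $x_e$. Averaging over $x_e$ therefore gives
$$\mathbb E_t[G\mid A]=0,\qquad\mathbb E_t[GT\mid A]=\mathbb E_t\Big[\sum_e\nu_eb_eH_e\Bigm|A\Big].\tag{6}$$
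We also claim that
$$\mathbb E_t[G^2\mid A]=\mathbb E_t\Big[\sum_e\nu_eH_e^2+\sum_{e\ne f}\nu_e\nu_f\,D_fH_e\,D_eH_f\Bigm|A\Big].\tag{7}$$
The diagonal terms follow as before. For $e\ne f$, fix all other edges. If $H_e$ or $H_f$ vanishes for all values of $(x_e,x_f)$, the pair contributes nothing to either side. Otherwise the whole vote profile is constant in $(x_e,x_f)$. Averaging $(x_e-\theta_e)H_f\cdot(x_f-\theta_f)H_e$ over these two variables then gives $\nu_e\nu_fD_eH_f\,D_fH_e$, as claimed.

Since $B$ is determined by $A$, the first identity in (6) and the expansion of $(T-\mathbb E_t[T\mid A]-G)^2\ge0$ give
$$\mathbb E_Q\operatorname{Var}_t(T\mid A)\ge2\,\mathbb E_Q[GT]-\mathbb E_QG^2.\tag{8}$$

*Step 3: replacing $Q$ by $P_0$.* We have $|\mathbb E_0[T\mid B]|\le\sqrt{2m}$, so Jensen's inequality gives $\mathbb E_0[e^{tT}1_B]\ge\frac12e^{-\tau\sqrt{2m}}$. Together with (I1), this yields
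$$\mathrm{KL}(Q)\le\tau\sqrt{2m\,\mathrm{KL}(Q)}+\tau\sqrt{2m}+\log2 .$$
Hence $\mathrm{KL}(Q)=O(\tau^2m)$.

The derivative $D_fH_e$ vanishes unless $e$ and $f$ share an endpoint $v$, in which case it is $O(d_v^{-1/2})$. Choose $v$ with probability $d_v/2m$, and then choose independent uniform edges $e=vw$ and $f=vw'$ at $v$. Each of $v,w,w'$ is distributed proportionally to degree, and $e$ is a uniform edge. Apart from the factors $\nu_e=1-o(1)$, the three sums in (6) and (7) are $m$, $m$ and $2m$ times the respective averages of
$$b_eH_e,\qquad H_e^2,\qquad1_{e\ne f}\,d_v\,D_fH_e\,D_eH_f .$$
These quantities are bounded, and they depend only on the edges at $v,w,w'$. A given edge is among these with probability at most $3\Delta/m$. By (I2), replacing $Q$ by $P_0$ changes each expected sum by $O(m\tau\sqrt\Delta)=o(m)$.

*Step 4: evaluation under $P_0$.* Since $\bar d\to\infty$, the degrees of $v,w,w'$ tend to infinity in probability, and $e\ne f$ with probability $1-o(1)$. The three voters share at most three edges among themselves. Their normalized sums are therefore asymptotically independent standard normal variables. Moreover, when the degrees are large, $\sqrt{d_v}\,D_fH_e$ equals the derivative of $\Psi_e$ in the variable belonging to $v$, up to $O(d_v^{-1/2})$. Thus
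$$\mathbb E_0\sum_eb_eH_e=\sum_eb_e\rho_e+o(m)=K+o(m),$$
$$\mathbb E_0\sum_eH_e^2=\sum_e\mathbb E\Psi_e(\xi,\xi')^2+o(m),$$
and, using the derivative of (4),
$$\mathbb E_0\sum_{e\ne f}D_fH_eD_eH_f=\sum_vd_v\,\mathbb E_\xi\Big(\frac1{d_v}\sum_{e\ni v}\mathbb E_{\xi'}\,\partial_y\Psi_e(\xi,\xi')\Big)^2+o(m)=r^2\,\mathbb E\psi'(\xi)^2\sum_vd_vu_v^2+o(m).$$
By (5), the choice of $\psi$, and Lemma 1, we get $\mathbb E_QG^2\le K+O(\epsilon m)+o(m)$, with an absolute constant in the $O(\cdot)$. Substituting in (8) and letting $\epsilon\to0$ completes the proof. $\square$

**Theorem 2.** *Assume weak signals and $\bar d\to\infty$. Then the maximum likelihood rule and the square-root rule both have*
$$z=(1+o(1))\,\tau\sqrt J,$$
*and they elect the same alternative with probability tending to $1$.*

*Proof.* Given Theorem 1, it remains to bound the maximum likelihood rule from above and to prove the agreement. We consider the same two cases as before.

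Suppose $\tau^2m\to\infty$. Let the maximum likelihood rule break ties by following a fixed voter, and let $B$ be the event that it elects $-1$. By symmetry, $P_0(B)=1/2$ and the error probability is $P_\tau(B)$.

The function $F(t)=\log\mathbb E_0[e^{tT}\mid B]$ has $F(0)=0$ and $F'(0)\ge-\sqrt{2m}$. By Lemma 3, $F''(t)=\operatorname{Var}_t(T\mid B)\ge K-o(m)$ on $[0,\tau]$. Also $\log\mathbb E_0e^{\tau T}\le\tau^2(J+K)/2$. Therefore
$$P_\tau(B)=\frac{e^{F(\tau)}}{2\,\mathbb E_0e^{\tau T}}\ge\exp\Big(-\frac{\tau^2J}2-o(\tau^2m)\Big).$$
This is the required bound on $z$. Both rules are correct with probability tending to $1$, so they also agree with probability tending to $1$.

Now suppose $\tau^2m$ is bounded, and put $R=T-S$. By Lemma 1, $\mathbb E_0[TR]=K$ and $\mathbb E_0R^2\le K$. So (3) gives, uniformly in $|t|\le\tau$,
$$\mathbb E_tR=tK+o(\sqrt m),\qquad\operatorname{Var}_tR\le K+o(m).$$
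Since $S$ is a function of the votes, Lemma 3 with $B$ the whole space gives $\mathbb E_t\operatorname{Var}_t(R\mid A)\ge K-o(m)$. By the law of total variance, $\operatorname{Var}_t(\mathbb E_t[R\mid A])=o(m)$. Hence
$$\mathbb E_t[T\mid A]=S+tK+\zeta_t(A),\qquad\text{where }\mathbb E_t\zeta_t^2=o(m).$$
The log-likelihood ratio of the votes is therefore
$$\log\frac{P_\tau(A)}{P_{-\tau}(A)}=\int_{-\tau}^\tau\mathbb E_t[T\mid A]\,dt=2\tau S+\int_{-\tau}^\tau\zeta_t(A)\,dt .$$
Because $1\le\mathbb E_0e^{sT}\le e^{s^2m/2}$ for all $s$, the density $dP_\tau/dP_t$ is bounded in $L^2(P_t)$. By Cauchy–Schwarz, the last integral has expected absolute value $o(\tau\sqrt m)=o(1)$ under $P_\tau$.

By (3), $2\tau S$ is asymptotically normal with variance bounded away from zero. So the two rules agree with probability $1-o(1)$. Both have accuracy $\Phi(\tau J/\sigma)+o(1)$, and $\sigma^2=J-o(m)$. $\square$

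### The Constant $4/(\pi+2)$

In the unweighted model, let $I=\mathbb E_0(\mathbb E_0[T\mid A])^2/m$. This is the fraction of the Fisher information about $p$, at $p=1/2$, that survives in the votes. Also let
$$I_0=\frac{4m}{2m+\sum_va_v^{-2}} .$$

**Corollary 1.** *In the unweighted model:*

*(a) Every network has $I\ge I_0>\kappa$. Along a sequence of networks, $I\to\kappa$ if and only if $\bar d\to\infty$.*

*(b) With weak signals, the square-root rule has efficiency at least $I_0-o(1)$. The efficiency of the maximum likelihood rule tends to $\kappa$ if and only if $\bar d\to\infty$.*

*Proof.* Lemma 1 gives $J^2/\sigma^2=I_0m$, and $\sum_va_v^{-2}<\pi m$ gives $I_0>\kappa$. Cauchy–Schwarz applied to $\mathbb E_0[S\,\mathbb E_0[T\mid A]]=J$ gives $I\ge I_0$. Theorem 1 gives the first claim of (b).

If $\bar d\le L$, then at least half of the voters have degree at most $2L$. Hence $\sum_va_v^{-2}\le(\pi-c_L)m$ for some $c_L>0$, and $I_0$ stays away from $\kappa$. This proves both "only if" statements.

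If $\bar d\to\infty$, Theorem 2 completes (b). For (a), note that $\Delta/m<2/\bar d$, so the choice $\tau=m^{-1/2}$ has weak signals. Lemma 3 at $t=0$ then gives $Im=m-\mathbb E_0\operatorname{Var}_0(T\mid A)\le\kappa m+o(m)$. $\square$

For instance, every 3-regular network has $I_0=6/7$.

### Estimating the Edge Profile as Well Can Be No Better Than a Coin

Conitzer (2013) showed that the most likely *pair* of a winner and an edge profile can be found in polynomial time. He noted that its winner need not be the maximum likelihood winner. The difference can be as large as possible.

**Proposition 1.** *There is an unweighted sequence with weak signals on which the accuracy of the square-root rule tends to $1$, while that of the joint estimate tends to $1/2$.*

*Proof.* Take a clique on an even number $k$ of voters, together with $M=\lceil k^{5/2}\rceil$ isolated edges, and let $\tau=(\log k)/\sqrt M$. The signals are weak and $\tau^2m\to\infty$, so Theorem 1 gives the first claim.

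Let $n_{\pm}$ be the least number of edges with outcome $\pm1$ in an edge profile consistent with the votes. The joint estimate elects the sign of $n_+-n_-$, which is additive over components. The isolated edges contribute the sum of their outcomes, which is $O(k^{5/4}\log k)$ in probability.

Suppose that $k/2+s$ members of the clique vote for $1$, where $1\le s\le k/2-2$. Each of them needs $k/2$ positive edges, so on the clique $n_+\ge k^2/8+ks/4$.

To bound $n_-$, make all edges among the other $j=k/2-s$ members negative. Give each of these members $s+1$ further negative edges, spread evenly over the majority. No member of the majority receives more than $s+1<k/2$ of them, so this edge profile is consistent. Thus $n_-\le\binom j2+j(s+1)\le k^2/8+k/4$. The clique therefore contributes at least $k(s-1)/4$, and symmetrically when $s<0$.

Under $P_0$, the variable $s/\sqrt k$ is asymptotically a centered, nondegenerate normal variable. This follows from (3), applied at $t=0$ to the clique alone with signal strength $1/k$. Since $\tau k\to0$, the law of the clique's edges under $P_{\pm\tau}$ is within $o(1)$ of uniform in total variation. So with probability $1-o(1)$, the clique contributes more than $k^{1.4}$ in absolute value and decides the election. The sign of its contribution is asymptotically a fair coin. $\square$

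### The Law Fails for Stronger Signals

**Proposition 2.** *Consider the unweighted model on two disjoint cliques of even size $k$, with $\tau\to0$ and $\tau^2k\to\infty$. Every rule has efficiency at most $1/2+o(1)$.*

*Proof.* Let $A^*$ be the profile in which the first clique votes unanimously for $1$ and the second for $-1$. By symmetry $P_\tau(A^*)=P_{-\tau}(A^*)$, so every rule errs with probability at least $P_\tau(A^*)/2$.

Increasing events are positively correlated under a product measure, as are decreasing events (Harris 1960). So the first clique is unanimous for $1$ with $P_\tau$-probability at least $2^{-k}$. Likewise, the event $B$ that the second is unanimous for $-1$ has $P_0(B)\ge2^{-k}$.

By (I1), the sum of the second clique's $m/2$ outcomes has mean at least $-\sqrt{mk}$ under $P_0(\,\cdot\mid B)$. Jensen's inequality now gives
$$P_\tau(A^*)\ge4^{-k}\exp\big(-\tau\sqrt{mk}-\tau^2m/4\big)=\exp\big(-(1/4+o(1))\tau^2m\big).$$
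Hence $z^2\le(1/2+o(1))\tau^2m$. $\square$

## Conclusion

With weak signals and growing average degree, we have determined the first-order accuracy of the maximum likelihood rule in both of Conitzer's conversation models, and matched it with an explicit weighted majority. For equally reliable conversations, only the degrees matter, and the votes are worth a fraction $4/(\pi+2)$ of the conversations. For unequal reliabilities, the network enters through one linear system.

Two regimes remain open. For bounded average degree, we have shown that the efficiency exceeds $4/(\pi+2)$, but we have not determined it. For individually competent voters, Proposition 2 shows that it can fall below this constant. The bad event there is that one whole community is misled, which suggests that the answer in that regime depends on the cuts of the network.
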